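# On Iterated Penalization and the Limits of Sufficient Conditions in Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a strong local minimum in optimal control can always be certified when the velocity sets are not convex and exact penalization fails. For state constrained problems with an integrably bounded differential inclusion, continuous in the state, we show that transfinitely iterated penalization detects every strong local minimum after countably many steps. On a Borel family of such problems, one fixed step detects all minima covered by any given sufficient condition that defines an analytic (Souslin) set of parameters. We then construct a system of finitely many polynomial vector fields whose attainable set has every analytic subset of $[0,1]$ as a section. It yields a two-parameter family of problems with linear cost and polyhedral end point constraints. On this family no analytic condition is both necessary and sufficient for optimality, the number of iterations has no countable bound, and verification functions of arbitrarily high Baire class are needed.

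**Keywords** Optimal control · Differential inclusion · Exact penalization · Verification function · Attainable set · Analytic set

**Mathematics Subject Classification** 49K21 · 49J45 · 49L99 · 93B03 · 03E15

## 1 Introduction

The purpose of the paper is to find out whether the theory of the strong minimum in optimal control can be completed. A complete theory would attach to every minimizer an object that proves its optimality, such as a set of multipliers, a solution of a Riccati equation or a solution of the Hamilton–Jacobi inequality. We show, in a sense made precise in Sect. 3, that no such theory exists for nonconvex problems, even with polynomial dynamics and finitely many control values. We also describe a transfinite test that is complete.

Our starting point is Ioffe's reduction of optimal control problems to generalized Bolza problems [1]. It rests on an alternative. In the regular case a penalty for violating the constraints is exact, and one Bolza problem replaces the original problem. In the singular case one obtains a sequence of Bolza problems from which the cost has disappeared. This sequence yields the maximum principle but cannot tell whether the arc is optimal. Ioffe proposed to carry the method over to second-order conditions and Hamilton–Jacobi theory, and he studied these subjects in [2,3]. We ask how far such a program can go in the singular case.

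The answer has two parts. First, the penalty can be applied again to the set of arcs that the previous penalization failed to exclude. For integrably bounded inclusions that are continuous in the state, every strong local minimum is detected at some countable ordinal, its *rank*. On a Borel family of problems, a sufficient condition that defines an analytic set of parameters certifies only minima of bounded rank.

Second, and this is the main result, there is one polynomial control system for which the ranks are unbounded as the target varies. Its attainable set is not Borel. The minima that escape a given analytic test can even be taken global, with linear growth of the cost on the feasible set.

We recall the closest earlier work. Clarke and Vinter [4] tied the existence of Lipschitz verification functions to calmness. Vinter [5] represented the relaxed value by smooth subsolutions without calmness, and Frankowska [6] characterized lower semicontinuous value functions for convex velocity sets. Minimizers that are not relaxed minimizers lie beyond these results. They are known to be abnormal (Warga [7], Palladino and Vinter [8]), and higher-order conditions for abnormal problems are studied in [9]. On the negative side, Łojasiewicz and Sussmann [10] showed that attainable sets of real-analytic systems need not be subanalytic. That fact does not obstruct verification, since the results of [5,6] need no subanalyticity.

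Several of our tools come from elsewhere. The use of Baire category to produce solutions of nonconvex inclusions is familiar from De Blasi and Pianigiani [11], and the version based on points of continuity from Kirchheim [12]. The boundedness argument for ranks is classical [13], and Dougherty and Kechris [14] showed in a similar spirit that antidifferentiation needs transfinite recursion. Reading digits by piecewise affine maps goes back at least to Moore [15]. Asarin and Maler [16] and Bournez [17] used accumulating switchings to place reachability for discontinuous piecewise constant fields at arithmetical and hyperarithmetical levels. The link between unbounded choice and well-founded trees is known from the theory of programs [18].

The new element is a way to realize an unbounded choice by polynomial vector fields, with bounded velocities and in bounded time. It relies on nonconvexity, without which the attainable set would be compact.

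The paper is organized as follows. Section 2 collects the background and Sect. 3 states the results. Section 4 proves those that concern general problems, and Sect. 5 constructs the polynomial system. Section 6 poses an open question.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $|x|_1$ for the sum of the absolute values of the coordinates, $B$ for the closed unit ball and $d(x,Q)$ for the distance to a set. For arcs on $[0,T]$,

$$\|x\|=\max_t|x(t)|,\qquad \|x\|_{1,1}=|x(0)|+\int_0^T|\dot x(t)|\,dt,$$

so that $\|x\|\le\|x\|_{1,1}$. The set $\mathbb N$ contains zero.

### 2.1 Analytic Sets

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product of Polish spaces. Equivalently, it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Analytic sets are preserved by countable unions and intersections and by Borel images and preimages. Their complements are *coanalytic*. A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not analytic.

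A *tree* is a set of finite sequences of natural numbers that contains the empty sequence and all initial segments of its members. It is *well-founded* if it has no infinite branch. Trees, and also linear orders on $\mathbb N$, form Polish spaces in the product topology. We use the following facts from [13, Sects. 14, 22, 24, 27, 32].

- **(A₁)** There are analytic subsets of $[0,1]$ that are not Borel. Two disjoint analytic sets can be separated by a Borel set.
- **(A₂)** The well-founded trees form a complete coanalytic set, and so do the well-orderings of $\mathbb N$.
- **(A₃)** For every countable ordinal $\alpha$ there is a Borel subset of $[0,1]$ that is not of the form $\{h\ge0\}$ with $h$ of Baire class $\alpha$.
- **(A₄)** A pointwise limit of a sequence of continuous maps from a compact metric space into a separable metric space has a dense set of points of continuity.

### 2.2 Two Topologies on Arcs

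Fix a summable function $k(t)\ge0$ and set

$$\mathcal A=\{x\in W^{1,1}:\ \|x\|\le1,\ |\dot x(t)|\le k(t)\text{ a.e.}\}.$$

This set is compact in the uniform metric. Topological terms applied to $\mathcal A$ refer to this metric unless $W^{1,1}$ is mentioned.

**Proposition 2.1** *Let $M\subset\mathcal A$ be closed. The points at which the embedding of $M$ into $W^{1,1}$ is continuous are dense in $M$.*

*Proof* Let $I_jx$ be the piecewise linear interpolation of $x$ on the partition of $[0,T]$ into $2^j$ equal parts. Each $I_j:M\to W^{1,1}$ is continuous, and $I_jx\to x$ in $W^{1,1}$ for every $x$. Apply (A₄). □

### 2.3 Measurability

Let $\mathcal K$ be the compact metrizable space of closed subsets of $\mathcal A$, with the Hausdorff topology and with the empty set as an isolated point. Its Borel σ-algebra is generated by the sets $\{M:M\cap O\ne\emptyset\}$ with $O$ open. Inclusion is a closed relation on $\mathcal K$, and a decreasing sequence in $\mathcal K$ converges to its intersection.

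**Proposition 2.2** *Let $\Theta$ be a Polish space. Let the real function $\chi_\theta(x)$ be Borel in $\theta\in\Theta$ and $W^{1,1}$-continuous in $x\in\mathcal A$. Then for every open $O\subset\mathcal A$ the set*

$$\{(\theta,M)\in\Theta\times\mathcal K:\ \chi_\theta(x)<0\text{ for some }x\in M\cap O\}$$

*is Borel.*

*Proof* Consider the countably many sets $Q=\{x\in\mathcal A:\|x-x'\|_{1,1}\le r\}$, where $r>0$ is rational and $x'$ runs through a countable $W^{1,1}$-dense subset of $\mathcal A$. Each $Q$ is closed, because total variation is lower semicontinuous under uniform convergence. Hence $\{M:M\cap Q\neq\emptyset\}$ is closed in $\mathcal K$. The function $\theta\mapsto\sup_Q\chi_\theta$ is Borel, since the supremum can be taken over a countable $W^{1,1}$-dense subset of $Q$.

A pair $(\theta,M)$ belongs to the set in question exactly when some $Q\subset O$ satisfies $\sup_Q\chi_\theta<0$ and $M\cap Q\ne\emptyset$. □

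## 3 Statements of the Problems and Main Results

We consider the problem

$$
\begin{aligned}
&\text{minimize }\ \ell(x(0),x(T)),\\
&\text{s.t. }\ \dot x\in F(t,x),\quad (x(0),x(T))\in S,\quad g(t,x(t))\le0\ \ \forall t,
\end{aligned}\tag{OC}
$$

with $x\in\mathbb R^n$, and abbreviate the cost of an arc to $\ell(x)$. After a translation, the feasible arc under study is $\bar x\equiv0$ and its cost is zero. It is a *strong local minimum* if $\ell(x)\ge0$ for all feasible arcs with $\|x\|$ small enough. The hypotheses are:

- **(H₁)** $\ell$ and $g$ are continuous and $S$ is closed.
- **(H₂)** $F$ has nonempty closed values, $d(v,F(t,x))$ is measurable in $t$ and continuous in $x$ for every $v$, and $F(t,x)\subset k(t)B$ for $|x|\le1$, with $k$ summable.

Let $\Phi$ be the set of feasible arcs with $\|x\|\le1$. It lies in $\mathcal A$. We use the penalty of [1], with a term added for the state constraint:

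$$\psi(x)=d((x(0),x(T)),S)+\max_tg^+(t,x(t))+\int_0^Td(\dot x(t),F(t,x(t)))\,dt .$$

By dominated convergence $\psi$ is $W^{1,1}$-continuous on $\mathcal A$. Its zero set there is $\Phi$.

For a closed $M\subset\mathcal A$ put

$$D(M)=\bigcap_{j\ge1}\operatorname{cl}\{x\in M:\psi(x)<1/j\}.$$

Thus $D(M)$ consists of the uniform limits of sequences in $M$ along which the penalty tends to zero. Define

$$M_0=\mathcal A,\qquad M_{\alpha+1}=D(M_\alpha),\qquad M_\alpha=\bigcap_{\beta<\alpha}M_\beta\ \text{ for limit }\alpha .$$

The *rank* of $\bar x$ is the least ordinal $\alpha$, if there is one, such that $\bar x$ is a local minimum of $\ell$ on $M_\alpha$.

**Theorem 3.1** *Assume (H₁) and (H₂).*

*(i) $M_\alpha=\operatorname{cl}\Phi$ for some countable $\alpha$. Consequently $\bar x$ is a strong local minimum if and only if it has a rank, and the rank is then countable.*

*(ii) The rank is at most $\alpha+1$ if and only if, for some $\varepsilon>0$,*

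$$\lim_{K\to\infty}\ \inf\{\ell(x)+K\psi(x):\ x\in M_\alpha,\ \|x\|\le\varepsilon\}=0.\tag{1}$$

Each infimum in (1) is the value of a generalized Bolza problem. Its off-integral term includes the indicator of a closed subset of $C[0,T]$, so it is lower semicontinuous, whereas in [1] it is Lipschitz.

The rank is at most one if the penalty is exact on a uniform neighborhood of $\bar x$. The same holds for every strong local minimum when $F$ is convex-valued, since $\psi$ is then lower semicontinuous and $M_1=\Phi$. A standard example of a relaxation gap has rank two: minimize $-x_1(1)$ subject to

$$\dot x_1=0,\quad \dot x_2=\pm x_1,\quad \dot x_3=x_2^2,\quad x_2(0)=x_3(0)=x_3(1)=0.$$

Here $M_1$ consists of the constant arcs $(c,0,0)$ with $|c|\le1$. On them $\psi=|c|$, so $M_2=\{0\}$.

To compare this test with others, we let the problem depend on a parameter $\theta$ in a Polish space $\Theta$. We speak of a *Borel family* if all the problems satisfy (H₁) and (H₂) with the same $n$, $T$ and $k$, and if $\ell_\theta(x)$ and $\psi_\theta(x)$ are Borel in $\theta$ for each $x\in\mathcal A$.

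A condition on the problem is called *analytic* if the parameters at which it holds form an analytic set. Equivalently, it can be put in the form

> there is an element $c$ of a given Polish space such that $(\theta,c)$ satisfies a given Borel relation.

The element $c$ may comprise countably many adjoint arcs, measures, matrix functions and continuous functions of $(t,x)$. The relation may comprise countably many equations and inequalities involving derivatives of any order, integrals, limits and maxima over compact sets. Certificates of optimality usually have this form. The definition of a minimum, which quantifies over all feasible arcs, need not.

**Theorem 3.2** *For a Borel family, let $\Theta_\alpha$ be the set of parameters at which $\bar x$ has rank at most $\alpha$.*

*(i) $\Theta_\alpha$ is Borel for every countable $\alpha$.*

*(ii) If an analytic condition is sufficient for a strong local minimum on the family, then there is a countable $\alpha$ such that the condition holds only at points of $\Theta_\alpha$.*

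Each step of the iteration is therefore an analytic sufficient condition, and every analytic sufficient condition is dominated by one step.

We turn to Hamilton–Jacobi theory. Suppose that $S=\{0\}\times S_1$. We call $V:[0,T]\times\delta B\to\mathbb R$, where $\delta>0$, a *verification function* if

- **(V₁)** $V(t,x(t))$ is nondecreasing along every solution of the inclusion, on any closed subinterval, that stays in $\delta B$ and satisfies the state constraint;
- **(V₂)** $V(0,0)\ge0$, and $V(T,x)\le\ell(0,x)$ for $x\in S_1\cap\delta B$.

No regularity is required. Property (V₁) is what the verification argument extracts from the Hamilton–Jacobi inequality, in whatever sense that inequality is understood.

**Proposition 3.1** *Assume (H₁), (H₂) and $S=\{0\}\times S_1$. Then $\bar x$ is a strong local minimum if and only if there is a Borel verification function.*

The next two theorems show that neither the rank nor the Baire class of $V$ can be bounded.

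**Theorem 3.3** *There are polynomial vector fields $f_1=0,f_2,\dots,f_{57}$ on $\mathbb R^{30}$ with integer coefficients, linearly independent vectors $e_0,e_1,e_2$, and sets $X_a\subset[0,1]$, $a\in[0,1]$, with the following properties. Put $e(a,\xi)=e_0+ae_1+\xi e_2$ and consider*

$$\dot x\in\{f_1(x),\dots,f_{57}(x)\},\qquad x(0)=0.\tag{2}$$

*(i) Let $a,\xi\in[0,1]$ and $\varepsilon>0$. If $\xi\in X_a$, then $\varepsilon e(a,\xi)$ is attainable at time $10\varepsilon$. If $\xi\notin X_a$, it is not attainable at any time.*

*(ii) The sets $X_a$ are exactly the analytic subsets of $[0,1]$.*

In particular, every analytic subset of $[0,1]$ is, up to an affine map, the intersection of a segment with the attainable set of (2) at time one. By (A₁), this attainable set is not Borel.

We now take two copies of (2) and a variable $\gamma$ that measures working time. For $x=(p,p',\gamma)\in\mathbb R^{30}\times\mathbb R^{30}\times\mathbb R$ and $\theta=(a,a')\in[0,1]^2$ let

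$$
\begin{aligned}
F(x)&=\{0\}\cup\{(f_u(p),0,1),\ (0,f_u(p'),1):\ u=1,\dots,57\},\\
S_\theta&=\{(\varepsilon e(a,\xi),\ \varepsilon e(a',\xi),\ \gamma):\ \varepsilon\ge0,\ \xi\in[0,1],\ \gamma\in\mathbb R\}.
\end{aligned}
$$

The set $S_\theta$ is a polyhedral cone. With $p_1$ the first coordinate of $p$, consider the problems

$$\text{minimize }\ \gamma(1)-40p_1(1),\quad\text{s.t. }\ \dot x\in F(x),\ \ x(0)=0,\ \ x(1)\in S_\theta.\tag{OC$_\theta$}$$

They have no state constraints and form a Borel family. Let $W$ be the set of $\theta$ with $X_a\cap X_{a'}=\emptyset$.

**Theorem 3.4** *For the system constructed in the proof of Theorem 3.3, the following hold.*

*(i) If $\theta\in W$, then $\ell(x)\ge\frac12\|x\|_{1,1}$ for every feasible arc. If $\theta\notin W$, there are nonzero feasible arcs of arbitrarily small $W^{1,1}$-norm with $\ell(x)\le-\frac12\|x\|_{1,1}$.*

*(ii) $W$ is a complete coanalytic set.*

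*(iii) For every countable $\alpha$ there is a $\theta\in W$ at which the rank of $\bar x$ exceeds $\alpha$.*

*(iv) For every countable $\alpha$ there is a $\theta\in W$ for which no verification function of Baire class $\alpha$ exists, for any $\delta>0$.*

By (i), $\bar x$ is a global, a strong local and a $W^{1,1}$-local minimum for the same parameters, namely those in $W$. Since $W$ is not analytic, we obtain the following.

**Corollary 3.1** *On the family (OC$_\theta$), every analytic sufficient condition for a $W^{1,1}$-local minimum fails in some problem in which $\bar x$ is the unique global solution and the cost grows linearly on the feasible set. Every analytic necessary condition for a global minimum holds in some problem in which $\bar x$ is not even a $W^{1,1}$-local minimum.*

The same system also shows that two classical objects need not be Borel.

**Corollary 3.2** *(i) There is a completely controllable system of finitely many polynomial vector fields on $\mathbb R^{30}$ for which the minimal time from the origin is not a Borel function of the end point.*

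*(ii) There is a nonnegative polynomial $L(z,v)$ on $\mathbb R^{29}\times\mathbb R^{29}$, superlinear in $v$ uniformly in $z$, with the following property. The set of $z_1$ for which $\int_0^1L(z,\dot z)\,dt$ attains its infimum over $W^{1,1}$ arcs from $0$ to $z_1$ is not Borel.*

## 4 Proofs of Theorems 3.1 and 3.2 and of Proposition 3.1

**1.** The operation $D$ is monotone, and $D(M)$ is a closed subset of $M$. We claim that for closed $M\subset\mathcal A$

$$M\subset D(M)\ \Longrightarrow\ M\subset\operatorname{cl}\Phi.\tag{3}$$

Let $x\in M$ be a point of continuity of the embedding of $M$ into $W^{1,1}$. Since $x\in D(M)$, there are $x_j\in M$ converging uniformly to $x$ with $\psi(x_j)\to0$. Then $x_j\to x$ in $W^{1,1}$, so $\psi(x)=0$. Such points are dense in $M$ by Proposition 2.1, and (3) follows.

**2.** *Proof of Theorem 3.1.* By induction, $\operatorname{cl}\Phi\subset M_\alpha$ for every $\alpha$. A decreasing transfinite sequence of closed sets in a compact metric space stabilizes at a countable ordinal $\alpha$. Then $M_\alpha=D(M_\alpha)$, and (3) gives $M_\alpha=\operatorname{cl}\Phi$. Since $\ell$ is continuous, $\bar x$ is a local minimum on $\Phi$ exactly when it is one on $\operatorname{cl}\Phi$. This proves (i).

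The infimum in (1) is nondecreasing in $K$, and it is nonpositive because $\bar x\in M_\alpha$. Suppose that (1) holds, and let $x\in M_{\alpha+1}$ with $\|x\|<\varepsilon$. Choose $x_j\in M_\alpha$ with $x_j\to x$ and $\psi(x_j)\to0$. For every $K$ we have $\ell(x)=\lim_j(\ell(x_j)+K\psi(x_j))$, which is at least the infimum in (1). Hence $\ell(x)\ge0$.

Conversely, suppose that $\ell(x)\ge0$ for $x\in M_{\alpha+1}$ with $\|x\|\le\varepsilon$, and that (1) fails. Then there are $\eta>0$ and arcs $x_K\in M_\alpha$, $K=1,2,\dots$, with $\|x_K\|\le\varepsilon$ and $\ell(x_K)+K\psi(x_K)\le-\eta$. As $\ell$ is bounded on $\mathcal A$, we have $\psi(x_K)\to0$. A cluster point of $(x_K)$ lies in $M_{\alpha+1}$, has norm at most $\varepsilon$ and has cost at most $-\eta$. This contradiction proves (ii). □

**3.** *Proof of Theorem 3.2.* Proposition 2.2 with $\chi_\theta=\psi_\theta-1/j$ shows that

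$$(\theta,M)\mapsto\operatorname{cl}\{x\in M:\psi_\theta(x)<1/j\}$$

is a Borel map into $\mathcal K$. Its pointwise limit as $j\to\infty$ is $(\theta,M)\mapsto D_\theta(M)$, which is therefore Borel. By induction, $\theta\mapsto M_\alpha(\theta)$ is Borel for every countable $\alpha$. At limit ordinals we pass to the limit along an increasing cofinal sequence.

Let $\Lambda$ be the set of pairs $(\theta,M)$ such that for every $j\ge1$ some $x\in M$ satisfies $\|x\|<1/j$ and $\ell_\theta(x)<0$. It is Borel by Proposition 2.2. Since $\Theta_\alpha=\{\theta:(\theta,M_\alpha(\theta))\notin\Lambda\}$, (i) follows.

For (ii), let $\Theta'$ be an analytic set of parameters at which $\bar x$ is a strong local minimum. Suppose that it lies in no $\Theta_\alpha$ with $\alpha$ countable. Let $\mathcal E$ be the set of strict linear orders $\prec$ on $\mathbb N$ for which there are $\theta\in\Theta'$ and $Q_0,Q_1,\ldots\in\mathcal K$ such that

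$$(\theta,Q_i)\in\Lambda\ \text{ for all }i,\qquad Q_j\subset D_\theta(Q_i)\ \text{ whenever }i\prec j.\tag{4}$$

The relations (4) are Borel, so $\mathcal E$ is analytic.

Every well-ordering belongs to $\mathcal E$. Indeed, if its order type is $\alpha$, take $\theta\in\Theta'\setminus\Theta_\alpha$ and $Q_i=M_{\beta(i)}(\theta)$, where $\beta(i)<\alpha$ is the position of $i$.

Conversely, suppose that an order in $\mathcal E$ has a descending sequence $i_1\succ i_2\succ\cdots$. Let $Q$ be the closure of $\bigcup_mQ_{i_m}$. Then $Q_{i_m}\subset D_\theta(Q_{i_{m+1}})\subset D_\theta(Q)$ for every $m$, so $Q\subset D_\theta(Q)$. By (3), $Q\subset\operatorname{cl}\Phi_\theta$. As $(\theta,Q_{i_1})\in\Lambda$, there are feasible arcs of negative cost arbitrarily close to $\bar x$. This contradicts $\theta\in\Theta'$.

So $\mathcal E$ is exactly the set of well-orderings, which by (A₂) is not analytic. This contradiction proves (ii). □

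**4.** *Proof of Proposition 3.1.* If $V$ exists and $x$ is feasible with $\|x\|\le\delta$, then $\ell(x)\ge V(T,x(T))\ge V(0,0)\ge0$.

For the converse, choose $\delta\in(0,1]$ such that feasible arcs with $\|x\|\le\delta$ have nonnegative cost. For points of $[0,T]\times\delta B$, say that $(t,y)$ *precedes* $(t',y')$ if they coincide, or if $t\le t'$ and a solution as in (V₁) joins them. This relation is transitive. It is also analytic, because the triples $(t,t',x)$ with $x\in W^{1,1}$, $\|x\|\le\delta$, and $x$ such a solution on $[t,t']$ form a closed set.

Let $A$ be the analytic set of points that precede some $(T,y)$ with $y\in S_1$ and $\ell(0,y)<0$. The set $E_0=\{(0,0)\}$ misses $A$. If a Borel set $E_j$ misses $A$, then the points preceded by a point of $E_j$ form an analytic set that also misses $A$. By (A₁), this set lies in a Borel set $E_{j+1}$ that misses $A$.

The union $E$ of the $E_j$ is Borel, misses $A$, and contains all successors of its points. Put $V=0$ on $E$ and $V=\min_{|y|\le\delta}\ell(0,y)\le0$ elsewhere. Then (V₁) and (V₂) hold. □

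## 5 The Polynomial System: Proofs of Theorems 3.3 and 3.4

Let $P$ be a polynomial on $\mathbb R^r\times\mathbb R^r$. A *chain from $y$* is an infinite sequence $y_0=y,y_1,y_2,\dots$ with $P(y_j,y_{j+1})=0$ for all $j$. It need not be bounded. We first express the existence of a chain as attainability, and then choose $P$.

**1.** *Modes and paths.* Consider the space $\mathbb R^{2r+7}$ of points

$$z=(c,w,\zeta_0,\zeta_1),\qquad c\in\mathbb R,\quad w\in\mathbb R^2,\quad \zeta_i=(\rho_i,\lambda_i,\eta_i)\in\mathbb R\times\mathbb R\times\mathbb R^r.$$

We call $\zeta_0$ and $\zeta_1$ the *registers*. If $\lambda_i\ne0$, the *content* of register $i$ is $\eta_i/\lambda_i$. The expression

$$\hat P(\zeta,\zeta')=(\lambda\lambda')^{1+\deg P}\,P(\eta/\lambda,\ \eta'/\lambda')$$

is a polynomial divisible by $\lambda\lambda'$. For $i=0,1$ let $(G_i)$ denote the pair of equations

$$2\rho_i=\rho_{1-i},\qquad \hat P(\zeta_{1-i},\zeta_i)=0.$$

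A *mode* consists of a constant velocity and a system of polynomial equations, its *guard*. We use the following modes, for $i=0,1$. Velocity components that are not listed are zero.

| Mode | Velocity | Guard |
|---|---|---|
| rest | $0$ | none |
| writing in register $i$ | $\dot\rho_i=-1$, or $\pm1$ in one coordinate of $(\lambda_i,\eta_i)$ | $w=0,\ \ \rho_{1-i}+(-1)^ic=0$ |
| transfer to register $i$ | $\dot c=(-1)^i,\ \ \dot w=(1,0)$ | $(G_i),\ \ w_2=0$ |
| transfer to register $i$ | $\dot c=(-1)^i,\ \ \dot w=(-1,1)$ | $(G_i),\ \ w_1+w_2=\lambda_i$ |
| transfer to register $i$ | $\dot c=(-1)^i,\ \ \dot w=(0,-1)$ | $(G_i),\ \ w_1=0$ |

There are $4r+13$ modes. Number them by $u$, with $u=1$ for rest. Let $v_u$ be the velocity of mode $u$, so that $|v_u|\le\sqrt3$. Let $q_u(z)$ be the sum of the squared residuals of its guard, with $q_1=0$.

A Lipschitz path $z(\cdot)$ on a compact interval is *admissible* if for almost every $t$ there is a $u$ with $\dot z(t)=v_u$ and $q_u(z(t))=0$. Exchanging the registers and changing the sign of $c$ preserves admissibility.

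During a transfer $w$ runs around a triangle of size $\lambda_i$. The triangle may be arbitrarily small, but it cannot be a point. This is how the closed guards enforce the open condition $\lambda_i\ne0$.

For $y\in\mathbb R^r$ let $\bar e(y)$ be the point with

$$c=1,\qquad w=0,\qquad \zeta_0=(1,1,y),\qquad \zeta_1=(1,0,0).$$

**Proposition 5.1** *Let $y\in\mathbb R^r$ and $\varepsilon>0$.*

*(a) If an admissible path leads from $\varepsilon\bar e(y)$ to $0$, then there is a chain from $y$.*

*(b) If there is a chain from $y$, then there is such a path of duration at most $(8+|y|_1)\varepsilon$.*

*(c) In any case there are uniformly bounded paths from $\varepsilon\bar e(y)$ to $0$, of duration at most $(8+|y|_1)\varepsilon$, with $\dot z(t)=v_{u(t)}$ and with $\int q_{u(t)}(z(t))\,dt$ arbitrarily small.*

*Proof* (a) Let the path be defined on $[0,\tau]$. The functions $\rho_0$ and $\rho_1$ are nonincreasing and vanish at $\tau$, so they are nonnegative. Writing in register $0$ requires $c=-\rho_1\le0$. Hence register $0$ is constant on every interval on which $c>0$.

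Let $E$ be the closed set of times at which $w=0$ and either $c=\rho_0$ or $c=-\rho_1$. It contains $0$ and $\tau$. Both registers are constant on every interval that misses $E$.

Suppose that at some time $t_0$

$$c=\rho_0=\rho>0,\qquad w=0,\qquad\lambda_0\ne0.\tag{5}$$

We shall find $t_1>t_0$ at which

$$-c=\rho_1=\rho/2,\qquad w=0,\qquad\lambda_1\ne0,\qquad \hat P(\zeta_0(t_0),\zeta_1(t_1))=0.\tag{6}$$

Let $t_*$ be the first zero of $c$ after $t_0$. Register $0$ is constant on $[t_0,t_*]$. Let $s<t_*$ be the last time in this interval with $c=\rho$ and $w=0$. Then $(s,t_*)$ misses $E$. Put $t_1=\min(E\cap[t_*,\tau])$. On $[s,t_1]$ both registers are constant, $\zeta_0=\zeta_0(t_0)$, and almost everywhere only rest and transfers occur.

Since $c(s)>c(t_*)$, transfers to register $1$ occur on a subset of $[s,t_1]$ of positive measure. So $(G_1)$ holds throughout the interval, that is, $\rho_1=\rho/2$ and $\hat P(\zeta_0,\zeta_1)=0$. Then $2\rho_0\ne\rho_1$, so no transfer to register $0$ occurs and $c$ is nonincreasing. It follows that $c(t_1)\le0<\rho_0$. As $t_1\in E$, we get $c(t_1)=-\rho/2$ and $w(t_1)=0$.

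It remains to exclude $\lambda_1=0$. In that case the guards on $w$ are three distinct lines through the origin, and each permits one nonzero velocity, directed along the line. Off these lines $\dot w=0$ almost everywhere. Since $w(s)=0$, the point $w(t)$ stays on their union for $t\in[s,t_1]$.

Transfers do occur, so $w$ is not identically zero. Take a component $(t',t'')$ of $\{t\in(s,t_1):w(t)\ne0\}$, and note that $w(t')=w(t'')=0$. By connectedness, $w$ stays on just one of the lines during $(t',t'')$. There $\dot w$ is either zero or one fixed nonzero vector. The equality $w(t')=w(t'')$ then forces $\dot w=0$ almost everywhere, a contradiction. This proves (6).

Relation (5) holds at $t_0=0$, when register $0$ has content $y$. The first three relations in (6) are (5) with the registers exchanged and the sign of $c$ changed. We can therefore repeat the argument indefinitely. By the last relation in (6), the successive contents form a chain from $y$.

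(b) Let $(y_j)$ be a chain from $y$. For $j\ge1$ choose an integer $N_j\ge1+|y_j|_1$ and set

$$\rho^{(j)}=2^{-j}\varepsilon,\qquad\lambda^{(j)}=\rho^{(j)}/N_j.$$

We build the path in stages $j=1,2,\dots$, with $i=j\bmod 2$. At the start of stage $j$ we have $w=0$ and $c=(-1)^{1-i}\rho_{1-i}$, where $\rho_{1-i}=2\rho^{(j)}$, and register $1-i$ has content $y_{j-1}$.

First we change register $i$, one coordinate at a time, to $(\rho^{(j)},\lambda^{(j)},\lambda^{(j)}y_j)$. The writing guard holds, and $\rho_i$ only has to decrease.

Now $(G_i)$ holds. Using transfers to register $i$, we move $w$ exactly $N_j$ times along

$$(0,0)\to(\lambda^{(j)},0)\to(0,\lambda^{(j)})\to(0,0).$$

This takes time $3N_j\lambda^{(j)}=3\rho^{(j)}$ and brings $c$ to $(-1)^i\rho^{(j)}$, so the next stage can begin.

All transfers together take time $3\varepsilon$, and all changes of $\rho_0,\rho_1$ take time $2\varepsilon$. Since $\lambda^{(j)}(1+|y_j|_1)\le\rho^{(j)}$, the remaining writing takes at most

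$$\varepsilon(1+|y|_1)+2\sum_{j\ge1}\rho^{(j)}=(3+|y|_1)\varepsilon.$$

The path is Lipschitz, and its values at the ends of the stages tend to zero. So it reaches $0$ within the stated time.

(c) Carry out the same construction with $y_j=0$ and $N_j=N$ for all $j\ge1$. The paths are bounded uniformly in $N$. All guard equations hold, except possibly $\hat P=0$ during transfers. There $|\lambda_i|\le\varepsilon/N$, so $\hat P\to0$ uniformly as $N\to\infty$. □

**2.** *A universal polynomial.* Let $r=11$ and write $y=(b,\xi,\nu,\kappa,m,s)$, where $m\in\mathbb R^4$, $s\in\mathbb R^3$ and the other entries are real numbers. We allow a step $y\to y'$ if

$$\xi'=\xi,\qquad b'(1-b')=(s_1')^2,\qquad\kappa'=(s_2')^2\tag{7}$$

and one of the following six systems holds.

- *Count* ($i=1,\dots,4$): $b'=10b-i$, $\nu'=\nu$, $\kappa'=\kappa$, and $m'$ is $m$ with its $i$th entry increased by one.
- *Skip*: $b'=10b-5$, $m'=0$, $\nu'=\nu$, $\kappa'=\kappa-1$.
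- *Accept*: $b'=10b-5$, $m'=0$, $m_1=\nu$, $\nu'=m_2$, $(m_3\xi-m_4)^2+(s_3')^2=1$.

For each system, together with (7), form the sum of the squared residuals. Let $P$ be the product of the six sums. It has integer coefficients, and its zeros are the allowed steps. The variables $s'$ serve only to express the inequalities $0\le b'\le1$, $\kappa'\ge0$ and $|m_3\xi-m_4|\le1$. Put

$$X_a=\{\xi\in[0,1]:\text{ there is a chain from }(a,\xi,0,\dots,0)\}.$$

Chains form a closed subset of $(\mathbb R^{11})^{\mathbb N}$. Hence $\{(a,\xi):\xi\in X_a\}$ is analytic, and so is each $X_a$.

A *labelled tree* is a tree $\mathcal T$ with a pair $(A_\sigma,B_\sigma)\in\mathbb N^2$ attached to each nonempty node $\sigma$. Let $X(\mathcal T)$ be the set of $\xi\in[0,1]$ for which some infinite branch satisfies $|A_\sigma\xi-B_\sigma|\le1$ at all its nonempty nodes.

**Proposition 5.2** *(a) Every analytic $X\subset[0,1]$ equals $X(\mathcal T)$ for some labelled tree.*

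*(b) To each labelled tree one can assign $a(\mathcal T)\in[0,1]$ with $X_{a(\mathcal T)}=X(\mathcal T)$. On trees with all labels $(0,0)$, this assignment is continuous.*

*Proof* (a) For $X=\emptyset$ take the tree consisting of the root. Otherwise $X=h(\mathbb N^{\mathbb N})$ with $h$ continuous. Identify $\mathbb N$ with $\mathbb N^2$. Let $\mathcal T$ consist of the sequences $((n_1,l_1),\dots,(n_j,l_j))$ such that for every $i\le j$ some $\omega\in\mathbb N^{\mathbb N}$ beginning with $n_1,\dots,n_i$ satisfies $|i\,h(\omega)-l_i|\le1$. Give this node the label $(j,l_j)$.

If $\xi=h(\omega)$, the pairs $(\omega_i,\lfloor i\xi\rfloor)$ define a branch showing that $\xi\in X(\mathcal T)$. Conversely, a branch for $\xi$ provides points $\omega^i\to(n_1,n_2,\dots)$ with $|h(\omega^i)-\xi|\le2/i$. Hence $\xi=h(n_1,n_2,\dots)\in X$.

(b) Fix an injective numbering $\sigma\mapsto\#\sigma\in\mathbb N\setminus\{1\}$ of all finite sequences, with $\#\emptyset=0$. Fix also a list $\sigma_1,\sigma_2,\dots$ of nonempty sequences in which each of them occurs infinitely often. Write $\sigma^-$ for the parent of $\sigma$.

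The *record* of $m\in\mathbb N^4$ is the word made of $m_1$ ones, $m_2$ twos, $m_3$ threes, $m_4$ fours and a final five. The decimal digits of $a(\mathcal T)$ are as follows. First comes the record of $(0,0,0,0)$. Then, for $j=1,2,\dots$, comes the record of

$$(\#\sigma_j^-,\ \#\sigma_j,\ A_{\sigma_j},\ B_{\sigma_j})\ \text{ if }\sigma_j\in\mathcal T,\qquad(1,0,0,0)\ \text{ otherwise}.$$

When all labels are zero, each initial string of digits depends on the membership of finitely many nodes. This gives continuity.

Suppose that all digits of $b$ belong to $\{1,\dots,5\}$ and that the first is $i$. Then $10b-i\in[1/9,5/9]$, and no other integer $i'$ gives $10b-i'\in[0,1]$. So a chain from $(a(\mathcal T),\xi,0,\dots,0)$ reads the digits in order. When it comes to a five, $m$ is the quadruple just recorded, and the record is either skipped or accepted.

Between acceptances, $\kappa$ drops by one at each skip and stays nonnegative. Hence every chain accepts infinitely many records. The variable $\nu$ starts at $\#\emptyset$ and, by induction, is always the number of a node of $\mathcal T$. In particular, the record of $(1,0,0,0)$ is never accepted. Every accepted record after the initial one leads from the current node to a child $\sigma\in\mathcal T$ with $|A_\sigma\xi-B_\sigma|\le1$. Thus $\xi\in X(\mathcal T)$.

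Conversely, take a branch for $\xi\in X(\mathcal T)$. Accept the initial record and then, in turn, the next record of each successive node of the branch. At each acceptance let $\kappa'$ be the number of records to be skipped before the following acceptance. With the corresponding values of $s'$, this is a chain. □

**3.** *Proof of Theorem 3.3.* Apply step 1 to the polynomial of step 2. There are $57$ modes in $\mathbb R^{29}$. On $\mathbb R^{29}\times\mathbb R$ define

$$f_u(z,x_{30})=(-v_u,\ q_u(z)),\qquad e(a,\xi)=(\bar e(a,\xi,0,\dots,0),\ 0).$$

The fields have integer coefficients, $f_1=0$, and $e(a,\xi)$ has the required form.

Along a solution of (2) the last coordinate is nondecreasing. It is zero at the final time exactly when $z(\cdot)$, run backwards, is an admissible path to $0$. Since $8+a+\xi\le10$ and paths can be prolonged by resting, (i) follows from Proposition 5.1(a),(b). We have seen that every $X_a$ is analytic, so (ii) follows from Proposition 5.2. □

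**4.** *Proof of Theorem 3.4.* Along a feasible arc, $p$ and $p'$ solve (2). Their last coordinates vanish at $t=1$, hence identically. Since $|v_u|\le\sqrt3$, we have $|\dot x|\le2\dot\gamma$ almost everywhere. Also, the first coordinate of $e(a,\xi)$ is $1$. If $\varepsilon$ and $\xi$ are the parameters of the end point in $S_\theta$, then

$$\|x\|_{1,1}\le2\gamma(1),\qquad\ell(x)=\gamma(1)-40\varepsilon.\tag{8}$$

If $\varepsilon>0$, Theorem 3.3 gives $\xi\in X_a\cap X_{a'}$. So for $\theta\in W$ every feasible arc has $\varepsilon=0$, and (8) gives $\ell(x)\ge\frac12\|x\|_{1,1}$.

Now let $\xi\in X_a\cap X_{a'}$ and $0<\varepsilon\le1/20$. Steer $p$ to $\varepsilon e(a,\xi)$ and then $p'$ to $\varepsilon e(a',\xi)$, each in time $10\varepsilon$ and with $\dot\gamma=1$. Use the zero velocity for the remaining time. The arc is feasible, $\gamma(1)=20\varepsilon$, and $\ell(x)=-\gamma(1)\le-\frac12\|x\|_{1,1}$. This proves (i).

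The complement of $W$ is the projection of the analytic set $\{(a,a',\xi):\xi\in X_a\cap X_{a'}\}$, so $W$ is coanalytic. For a tree with zero labels, $X(\mathcal T)$ is empty if the tree is well-founded and equals $[0,1]$ otherwise. Hence the well-founded trees are the preimage of $W$ under the continuous map $\mathcal T\mapsto(a(\mathcal T),a(\mathcal T))$. Statement (ii) follows from (A₂).

By Theorems 3.1 and 3.2 and by (i), $\Theta_\alpha$ is a Borel subset of $W$. By (ii) it is not all of $W$. This proves (iii).

For (iv), take the Borel set $X$ given by (A₃). By Theorem 3.3 there are $a,a'$ with $X_a=X$ and $X_{a'}=[0,1]\setminus X$. Then $\theta=(a,a')\in W$. Let $V$ be a verification function on $[0,1]\times\delta B$. Fix a positive $\varepsilon\le\min\{1/20,\delta/40\}$ and put

$$x_\xi=(\varepsilon e(a,\xi),\ 0,\ 10\varepsilon),\qquad\xi\in[0,1].$$

Since $|e(a,\xi)|\le\sqrt6$, we have $|x_\xi|\le13\varepsilon$.

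If $\xi\in X$, a solution of length at most $20\varepsilon$ leads from $0$ at time $0$ to $x_\xi$ at time $1/2$. Hence $V(1/2,x_\xi)\ge V(0,0)\ge0$.

If $\xi\notin X$, start from $x_\xi$ at time $1/2$, steer $p'$ to $\varepsilon e(a',\xi)$ in time $10\varepsilon$ with $\dot\gamma=1$, and then stop. This solution stays in $\delta B$ and ends at a point of $S_\theta$ of cost $-20\varepsilon$. Hence $V(1/2,x_\xi)<0$.

Thus $X=\{\xi:V(1/2,x_\xi)\ge0\}$. The map $\xi\mapsto x_\xi$ is continuous, so by the choice of $X$ the function $V$ is not of Baire class $\alpha$. □

**5.** *Proof of Corollary 3.2.* Fix $a$ such that $X_a$ is not Borel.

(i) Add to (2) the fields $(v,1-|z|^2)$, where $v$ is zero or plus or minus a coordinate vector of $\mathbb R^{29}$. With them $z$ can be moved between any two points by way of $0$ and of a point of norm $2$. Waiting at the first raises the last coordinate and waiting at the second lowers it. So the enlarged system is completely controllable.

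Along solutions from the origin we have $|z(t)|<1$ for $t\le1/2$. During this time the added fields strictly increase the last coordinate, so they cannot be used to reach a point where it vanishes. By Theorem 3.3, the minimal time to $e(a,\xi)/40$ is at most $1/4$ for $\xi\in X_a$ and at least $1/2$ otherwise. It is therefore not Borel.

(ii) Let

$$L(z,v)=\prod_{u=1}^{57}\big(|v+v_u|^2+q_u(z)\big),\qquad z_1=\tfrac1{10}\bar e(a,\xi,0,\dots,0).$$

This polynomial is nonnegative and uniformly superlinear in $v$. By Proposition 5.1(c), the infimum of the integral is zero for every $\xi\in[0,1]$. The integral vanishes exactly on reversed admissible paths. By Proposition 5.1(a),(b), the infimum is attained exactly when $\xi\in X_a$. □

**Remark 5.1** For $\theta\in W$ the problem (OC$_\theta$) is singular in the sense of [1]. Indeed, for every small $\varepsilon>0$, Proposition 5.1(c) gives solutions of the inclusion with $\|x\|_{1,1}\le41\varepsilon$, $\ell(x)=-20\varepsilon$ and $\psi(x)$ arbitrarily small. So no multiple of $\psi$ is an exact penalty.

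**Remark 5.2** The difficulty persists when all data are integers. Take a uniformly recursive sequence of trees $\mathcal T_N$ for which $\{N:\mathcal T_N\text{ is well-founded}\}$ is a complete $\Pi^1_1$ set [19], and let the numbering $\#$ be recursive. By Matiyasevich's theorem [20], there is an integer polynomial $Q(N,\nu,m_1,\dots,m_h)$ with the following property. For $N,\nu,m_1\in\mathbb N$, it vanishes for some $m_2,\dots,m_h\in\mathbb N$ exactly when $\nu$ and $m_1$ number a node of $\mathcal T_N$ and one of its children.

On tuples $(N,\nu,\kappa,m,s)$ allow the steps with $N'=N$, $\kappa'=(s')^2$ and one of the following:

- $\nu=-1$, $\nu'=0$, $m'=0$;
- $\nu'=\nu$, $\kappa'=\kappa-1$, and $m'$ is $m$ with one entry increased by one;
- $Q(N,\nu,m)=0$, $\nu'=m_1$, $m'=0$.

From $y_N=(N,-1,0,\dots,0)$ the first step leads to $\nu=0$ and $m=0$. Only finitely many steps of the second kind can occur in a row. So a chain from $y_N$ exists exactly when $\mathcal T_N$ has an infinite branch.

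Steps 1 and 3 now give one fixed system with integer coefficients. Consider for it the problem of maximizing $c(1)$ with the end point on the ray through $(\bar e(y_N),0)$. By Proposition 5.1, the set of $N$ for which the zero arc is optimal is a complete $\Pi^1_1$ set.

## 6 An Open Problem

The system (2) has $57$ control values, and we have not tried to minimize this number or the dimension. The most interesting remaining case is the bang-bang system

$$\dot x=f_0(x)+uf_1(x),\qquad u=\pm1,$$

with real-analytic $f_0$ and $f_1$. Is its attainable set at a fixed time always Borel? For a fixed system of this form, are the ranks of strong local minima bounded by a countable ordinal as the linear cost and the polyhedral target vary?

Our construction needs separate velocities to change one register while the other stays fixed. We do not know whether two analytic fields can do this at all scales.

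## 7 Conclusions

Under (H₁) and (H₂), the reduction of optimal control to Bolza problems extends to a necessary and sufficient test for a strong local minimum, with no convexity, calmness or normality assumption. The test is transfinite, and on a Borel family it dominates every analytic sufficient condition. The polynomial example shows that the transfinite length cannot be avoided. A theory of analytic conditions, whether of higher-order or of Hamilton–Jacobi type, can be complete only on a class of problems in which the ranks are bounded, such as the convex problems or those with a penalty that is exact on a uniform neighborhood.
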